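# Stable Encoders Cannot Reach the Capacity of Complexity-Constrained Noise-Free CDMA with Gaussian Spreading

Claude

*Autonomous unpublished manuscript*

**Abstract.** In complexity-constrained CDMA each receiver slices its matched-filter output, and the transmitter may send only binary words that all receivers recover. Whether the capacity can be reached without exhaustive search was left open. We study this question for independent Gaussian chips in the large-system limit. At every load $\beta>0$, every *stable* encoder falls short of capacity by a constant rate, even if a small fraction of the users may err. Stable encoders include message passing with a bounded number of rounds and randomized rounding of normalized polynomials of degree $o(K)$, where $K$ is the number of users. They are not claimed to include all polynomial-time encoders. At light load we determine the gap up to a factor polynomial in $\beta$: it is $e^{-1/\beta}$, the square of the loss caused by the receivers. An explicit stable encoder attains this order in $O(K^2\log K)$ operations.

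## I. Introduction

The cheapest receiver for a code-division multiple-access (CDMA) downlink is a matched filter followed by a slicer. Shental, Kanter and Weiss [1] observed that it makes no errors if the transmitter uses only words that the slicers reproduce. Following Gardner's analysis of the Hopfield model [4], they computed the growth rate $C_\infty(\beta)$ of the mean number of such words. Noise and unequal powers were treated in [2], [3].

This scheme moves the computational burden to the transmitter, and [1] closes by asking how to encode without enumeration. Finding one valid word is easy: flipping a wrongly detected bit increases the transmitted energy, so repeated flips terminate. The difficulty is to produce as many valid words as the capacity promises.

We show that stable encoders cannot do so at any load. An encoder is stable if a very small perturbation of the signatures moves the distribution of its output only slightly. At light load we also construct an efficient stable encoder that matches the converse up to a polynomial factor. To establish that the gap is real, we first prove that $C_\infty$ describes the typical number of valid words as well as the mean. We use Gaussian chips throughout, whereas [1] uses binary chips.

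The count builds on the first-moment calculation of [5], and on the combination of second moments and concentration used for spin glasses and graph bisections in [6], [7]. There the second moment is checked numerically. Here it follows from a concavity property. The converse is an overlap-gap argument [9], motivated by the isolation of typical perceptron solutions [8]. Our notion of stability is modeled on [10], and the long chain of perturbations adapts an idea of Huang and Sellke [13]. The closest results show that stable algorithms cannot sample symmetric perceptron solutions [11], cannot reliably find isolated perceptron solutions [12], and cannot find gapped local optima of spin glasses [13]. We bound the entropy that such algorithms can produce, and match the bound at light load. Our encoder approximates a Doob transform and fixes bits in stages, as in Kim and Roche [14].

## II. Channel Model

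There are $K$ users and $N$ chips, with $K\to\infty$ at fixed load $\beta=K/N=1/\alpha$. The $N\times K$ signature matrix $S$ has independent standard normal entries. For $x\in\{\pm1\}^K$ the matched filters output
$$y=\tfrac1N S^{\mathsf T}Sx=x+Jx .$$
The *margin* of user $k$ is $x_ky_k$. A word is a *codeword* if all margins are positive, and a *$\delta$-codeword* if at most $\delta K$ are not.

Rates are in nats per user. We write $\Phi$ for the normal distribution function, $H_b$ for binary entropy, and $d$ for Hamming distance. The letters $c$ and $A$ denote positive absolute constants that may change between occurrences. "With high probability" (w.h.p.) means with probability tending to one. We use standard concentration inequalities as given in [17].

### A. Encoders

An encoder is described by the law $Q_S$ of the transmitted word $X$ given $S$. Its *rate* is $\liminf H(X\mid S)/K$. For a one-to-one map of equiprobable messages this is the usual rate. For an independent copy $\tilde S$ of $S$, put
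$$S^s=\rho S+\bar\rho\tilde S,\qquad \rho=e^{-s},\qquad \bar\rho=\sqrt{1-\rho^2}.$$

**Definition.** An encoder is *stable* if, for some $s=s_K$ with $s\to0$ and $Ks\to\infty$, one can couple $X\sim Q_S$ and $X'\sim Q_{S^s}$, given $(S,S^s)$, so that $\mathbb E\,d(X,X')=o(K)$.

For example, let $F(S,W)\in\mathbb R^K$ be a polynomial of degree $D=o(K)$ in $S$, with arbitrary dependence on an independent message $W$, and with $\mathbb E\|F\|^2=O(K)$. Draw the bits independently, with means $F_k$ clipped to $[-1,1]$. The Hermite expansion gives
$$\mathbb E\|F(S,W)-F(S^s,W)\|^2\le2Ds\,\mathbb E\|F\|^2,$$
so this encoder is stable, with $s=(DK)^{-1/2}$.

Any fixed number of multiplications by $S/\sqrt N$ or its transpose, coordinatewise Lipschitz maps and randomized roundings, started from vectors of norm $O(\sqrt K)$, is also stable. Stability survives any final change of $o(K)$ bits, however expensive to compute.

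### B. Repairing a word

The singular values of an $N\times n$ Gaussian matrix lie within $\sqrt n+a$ of $\sqrt N$ with probability at least $1-2e^{-a^2/2}$ [15]. By a union bound, w.h.p., for every $n$, all submatrices of $J$ with at most $n$ rows and $n$ columns have norm at most $A(\ell+\ell^2)$, where $\ell^2=(n/N)\log(eK/n)$. This implies:

$(\star)$ *Let $0<b\le1$ and $(n/N)\log(eK/n)\le cb^2$. If $v\in[-2,2]^K$ has at most $n$ nonzero entries, then at most $n/8$ entries of $Jv$ have magnitude $b$ or more.*

Suppose that at most $\delta K$ margins of $x$ are below $\kappa\le1$, where
$$\beta\delta\log(e/\delta)\le c\kappa^2. \tag{1}$$
In round $i=0,1,\dots$, draw $\kappa_i$ uniformly from $[\tfrac342^{-i}\kappa,\,2^{-i}\kappa]$ and flip all users with margin below $\kappa_i$. Stop when there are none.

Apart from the change in $Jx$, a flip turns a margin $m$ into $2-m\ge\kappa_i$. A user is therefore flipped in round $i+1$ only if its entry of $Jx$ has just moved by at least $2^{-i-2}\kappa$. By (1), $(\star)$ and induction, round $i$ flips at most $8^{-i}\delta K$ users. This proves the following.

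**Lemma 1.** *W.h.p., for every word satisfying the hypothesis above, the repair reaches a codeword in $O(\log K)$ rounds and at most $2\delta K$ flips.*

## III. Capacity

### A. One word

Fix a nonzero $x\in\{0,\pm1\}^K$, and put $u=Sx$ and $\hat u=u/\|u\|$. Gaussian conditioning gives
$$S=\hat u(S^{\mathsf T}\hat u)^{\mathsf T}+G,\qquad S^{\mathsf T}\hat u=\frac{\|u\|}{\|x\|^2}\,x+z. \tag{2}$$
Given $u$, the vector $z$ and the $N-1$ rows of $G$, written in an orthonormal basis of $\hat u^\perp$, are independent standard Gaussians on $x^\perp$.

For $x\in\{\pm1\}^K$, define the *fields* $h_k=x_k(S^{\mathsf T}\hat u)_k$. Then $\sum h_k=\|u\|$, and the margins are $h_k\|u\|/N$. Since $\|u\|^2/K$ is chi-squared with $N$ degrees of freedom, the density of $h$ relative to the standard Gaussian law is
$$(e/N)^{N/2}e^{o(K)}\Big(\sum_k h_k/\sqrt K\Big)_+^{N-1}. \tag{3}$$
For $t>0$ and $a\ge0$,
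$$a^n\le\Big(\frac{n}{et\sqrt K}\Big)^ne^{t\sqrt K a}, \tag{4}$$
with equality at $a=n/(t\sqrt K)$. For $\kappa\ge0$, define
$$C_\kappa=\min_{t>0}\Big[\log2\Phi(t-\kappa)+\frac{t^2}2+\frac\alpha2\log\frac{\alpha}{et^2}\Big].$$
The bracket is strictly convex. Let $t_\kappa$ be its minimizer, and let $\mu_\kappa$ be $N(t_\kappa,1)$ conditioned on $[\kappa,\infty)$. Stationarity says that $\mu_\kappa$ has mean $\alpha/t_\kappa$. The substitution $t^2=\alpha/a$ shows that $C_0$ is the quantity $C_\infty$ of [1]. It is positive, because at $\kappa=0$ the first term is positive and the other two have a nonnegative sum.

By (3) and (4), for $E\subset[\kappa,\infty)^K$,
$$\mathbb E\,\#\{x:h\in E\}\le e^{KC_\kappa+o(K)}\mu_\kappa^{\otimes K}(E). \tag{5}$$
Let $Z_\kappa$ count the words with all fields at least $\kappa$. By the law of large numbers, (4) is tight to a factor $e^{o(K)}$ for typical $h\sim\mu_\kappa^{\otimes K}$. Hence
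$$\mathbb EZ_\kappa=e^{KC_\kappa+o(K)}. \tag{6}$$

### B. Two words

Fix $\kappa>0$ and put $t=t_\kappa$. Let $x,x'$ agree on a group of $pK$ users and disagree on the rest, with $0<p<1$. Absorb the signs of $x$ into the columns of $S$, and let $u_1,u_2$ be the column sums of the two groups.

Project the columns onto the plane spanned by $u_1,u_2$, using a uniformly random orthonormal basis. Relative to the standard Gaussian law on $(\mathbb R^2)^K$, the projections have density
$$(e/N)^Ne^{o(K)}\left|\det\Big(\frac{u_1}{\sqrt{pK}},\frac{u_2}{\sqrt{(1-p)K}}\Big)\right|^{N-2}.$$
Indeed, the deviations of the columns from their group means are independent of $(u_1,u_2)$, and this factor is the ratio of the $2\times2$ Wishart densities with $N$ and $2$ degrees of freedom.

Write the directions of $u_1\pm u_2$ as $e_1\sin\varphi\pm e_2\cos\varphi$, with $e_1,e_2$ orthonormal and $0<\varphi<\pi/2$. If their lengths are $r,r'$, then
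$$|\det(u_1,u_2)|=rr'\sin\varphi\cos\varphi\le\langle u_1,e_1\rangle\langle u_2,e_2\rangle .$$
If $Z_\kappa$ counts both words, the first group lies in the wedge with axis $e_1$, half-angle $\varphi$ and apex $\kappa e_1/\sin\varphi$. The second lies in the corresponding wedge with axis $e_2$ and half-angle $\pi/2-\varphi$.

Let $P(\varphi,\lambda)$ be the probability that a standard planar Gaussian centered at $(\lambda,0)$ has argument in $[-\varphi,\varphi]$. Put
$$F_\kappa(p,\varphi)=p\log\frac{P(\varphi,\ t/\sqrt p-\kappa/\sin\varphi)}p,$$
$$\Psi_\kappa(p,\varphi)=F_\kappa(p,\varphi)+F_\kappa(1-p,\tfrac\pi2-\varphi).$$
Columns longer than $K$ occur with probability $e^{-\Omega(K^2)}$ and can be ignored. We may then place $(e_1,e_2,\varphi)$ in a net of polynomial size, at the cost of replacing $\kappa$ by $\kappa'=\kappa-1/K$. Apply (4) to both inner products, integrate over the columns, and sum over pairs. This gives
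$$\mathbb EZ_\kappa^2\le2\,\mathbb EZ_\kappa+\exp\Big(K\Big[\log2+t^2+\alpha\log\frac\alpha{et^2}+\sup\Psi_{\kappa'}\Big]+o(K)\Big). \tag{7}$$
At the center $(p,\varphi)=(\frac12,\frac\pi4)$ we have $\Psi_\kappa=\log(2\Phi(t-\kappa)^2)$, which makes the bracket $2C_\kappa$. It remains to show that the center is the maximum.

### C. Concavity

We show that the Hessian of $F=F_0$ is negative definite for every $t>0$. Put $\lambda=t/\sqrt p$ and $\ell=\log P$. Then
$$F_{\varphi\varphi}=p\ell_{\varphi\varphi},\qquad F_{p\varphi}=\ell_\varphi-\tfrac\lambda2\ell_{\varphi\lambda},$$
$$-pF_{pp}=1+\tfrac\lambda4\ell_\lambda-\tfrac{\lambda^2}4\ell_{\lambda\lambda}\ge1 .$$
The inequality holds because $P$ is increasing in $\lambda$ and, as a convolution of log-concave functions, log-concave in $\lambda$. It therefore suffices to prove $-\ell_{\varphi\varphi}>F_{p\varphi}^2$.

In polar coordinates,
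$$P=\frac{e^{-\lambda^2/2}}\pi\int_0^\varphi M(\lambda\cos\psi)\,d\psi,\qquad M(a)=\int_0^\infty re^{ar-r^2/2}\,dr .$$
Let $\bar r(a)$, $v$ and $q$ be the mean, variance and second moment of the density $re^{ar-r^2/2}/M(a)$. Thus $\bar r=M'/M$ and $v=\bar r'$. Integration by parts gives $q=a\bar r+2$.

The Brascamp–Lieb inequality [16] bounds the variance of a density $e^{-W}$ with $W''>0$ by $\mathbb E[1/W'']$. Together with Jensen's inequality, it gives
$$v\le\mathbb E\frac{r^2}{1+r^2}\le\frac q{1+q},\qquad\text{so}\qquad vq\le q-v=\bar r^2 .$$

Put $a_0=\lambda\cos\varphi$, and for $a\ge a_0$ let
$$\xi(a)=1+\tfrac12\big(a\bar r(a)-a_0\bar r(a_0)\big)\ge1 .$$
Then
$$\xi'+\frac v{\bar r}=\frac{\bar r}2+\frac{vq}{2\bar r}\le\bar r .$$
Consequently $\xi\bar r/M$ is nonincreasing, and
$$(\xi^2)'\le2\xi\bar r\le2\bar r(a_0)\,M(a)/M(a_0).$$
Integrating, and using $\sin\psi\le\sin\varphi$, we obtain $\xi(\lambda\cos\psi)^2\le1+2Y(\psi)$, where
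$$Y(\psi)=\frac{\lambda\sin\varphi\;\bar r(a_0)}{M(a_0)}\int_\psi^\varphi M(\lambda\cos\psi')\,d\psi' .$$

Now draw $\psi\in[0,\varphi]$ with density proportional to $M(\lambda\cos\psi)$. Direct differentiation gives
$$-\ell_{\varphi\varphi}=\ell_\varphi^2\,(1+Y(0)),\qquad F_{p\varphi}=\ell_\varphi\,\mathbb E\,\xi(\lambda\cos\psi).$$
Since $Y(\psi)$ is uniform on $[0,Y(0)]$, we have $(\mathbb E\xi)^2<\mathbb E\xi^2\le1+Y(0)$, as required.

By symmetry, the center maximizes $\Psi_0$. For small $\kappa$, continuity of the Hessian makes $\Psi_\kappa$ concave on a fixed disc about the center, so the center is its maximum there. Outside the disc, $\Psi_\kappa\le\Psi_0$, and concavity keeps $\Psi_0$ a fixed amount below its central value. Both statements are uniform for $t$ near $t_0$. Thus, for all small $\kappa>0$, (7) gives
$$\mathbb EZ_\kappa^2\le e^{2KC_\kappa+o(K)} .$$

### D. The typical count

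By the Paley–Zygmund inequality, $Z_\kappa\ge\frac12\mathbb EZ_\kappa$ with probability $e^{-o(K)}$. By Gaussian concentration, $S$ is w.h.p. within Frobenius distance $o(\sqrt K)$ of a matrix $S'$ with this property.

The words counted for $S'$ have margins at least $\beta\kappa^2$. Passing to $S$ changes each margin vector by $o(\sqrt K)$ in norm, so only $o(K)$ margins fall below $\beta\kappa^2/2$. Lemma 1 maps these words to codewords of $S$ with $o(K)$ flips, and this map is at most $e^{o(K)}$-to-one. Letting $\kappa\to0$ gives the lower bound below. The upper bound follows from (6) and Markov's inequality.

**Theorem 1.** *For Gaussian chips and every $\beta>0$, the logarithm of the number of codewords, divided by $K$, converges in probability to $C_\infty(\beta)$.*

## IV. Converse for Stable Encoders

A typical codeword has many fields close to zero. We show that this prevents it from being followed as the signatures move.

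Put
$$t=t_0,\qquad\omega=\frac{\Phi'(t)}{\Phi(t)},\qquad m=t+\omega=\frac\alpha t,\qquad\vartheta=\frac{\omega t}{\sqrt\alpha}. \tag{8}$$
Note that $t\le\sqrt\alpha$, $m\ge\sqrt{2/\pi}$, $\omega t\le1$ and $\vartheta^2\le\min(1,\alpha)$. For a small absolute constant $c_1$, set
$$\sqrt\delta=\frac{c_1\vartheta}{\log(e/\vartheta)},\qquad\tau=\frac{t\sqrt\delta}{\sqrt\alpha},\qquad\Lambda=\omega\tau=\vartheta\sqrt\delta .$$
As $c_1\to0$, the ratio $H_b(\delta)/\Lambda$ tends to zero uniformly in $\beta$. The constants $c,c'$ in the argument below do not depend on $c_1$.

### A. Typical words

Call a $\delta$-codeword *typical* if:

- $\sum|h_k|\in[0.9mK,\,1.1mK]$;
- $\|h\|\le4m\sqrt K$;
- at least $\Lambda K/4$ users are *soft*, meaning $|h_k|\le\tau$.

Replacing $h$ by $|h|$ does not decrease (3). Thus (5), with $\kappa=0$, applies to the absolute fields of $\delta$-codewords with an extra factor $e^{KH_b(\delta)}$. The law $\mu_0$ is strongly log-concave with mean $m$, and $\mu_0([0,\tau])\ge0.6\Lambda$. Concentration and the Chernoff bound give
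$$\mathbb E\,\#\{\delta\text{-codewords}\}\le e^{K(C_\infty+H_b(\delta))+o(K)}, \tag{9}$$
and the same bound, multiplied by $e^{-c\Lambda K}$, for atypical ones.

### B. Fragility

Given $x$, call a pair $(s,x')$ *forbidden* if
$$\bar\rho\le2\tau,\qquad d(x,x')\le\delta K,$$
and at least one of $\bar\rho\ge\tau$ and $d(x,x')\ge\delta K/2$ holds. We claim that, for typical $h$ and every forbidden pair,
$$\Pr(x'\text{ is a }\delta\text{-codeword of }S^s\mid u,h)\le e^{-c\Lambda K}. \tag{10}$$

Take $x=\mathbf 1$, and put $q=\langle x,x'\rangle/K$ and $\zeta^2=1-\rho^2q^2$. By (2),
$$S^s=\hat u(\rho h+\bar\rho\tilde z)^{\mathsf T}+G',$$
where $\tilde z$ is standard Gaussian and $G'$ has independent Gaussian rows of covariance $\mathrm{Id}-\rho^2\mathbf 1\mathbf 1^{\mathsf T}/K$. Let
$$a=\langle\rho h+\bar\rho\tilde z,x'\rangle,\qquad w=G'x',\qquad\chi=\frac{\|w\|^2}{NK\zeta^2}.$$
Conditioning on $w$ gives
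$$\frac1a(S^s)^{\mathsf T}S^sx'=\rho h+\bar\rho\tilde z+\frac{\|w\|}a z'+\frac{N\chi}a(x'-\rho^2q\mathbf 1). \tag{11}$$
Here $z'$ is a centered Gaussian vector independent of $(\tilde z,w)$. Its covariance is at most the identity, and equals the identity on $\{\mathbf 1,x'\}^\perp$. We can therefore couple it to a standard Gaussian $z''$ so that $\|z'-z''\|$ is bounded by the norm of a planar standard Gaussian.

By typicality and Cauchy–Schwarz, $\langle h,x'\rangle$ is within $0.1mK$ of $\sum|h_k|$. Since $\Lambda\le\min(1,\alpha)$, we have
$$mK/2\le a\le2mK,\qquad\tfrac12\le\chi\le2,$$
except with probability $e^{-c\Lambda K}$. These bounds have two consequences.

First, $\max(\bar\rho,\|w\|/a)\ge\tau/3$. Indeed, if $\bar\rho<\tau$, then $d(x,x')\ge\delta K/2$, so $\zeta^2\ge\delta$.

Second, where $x'_k=1$, the last term of (11) is at most
$$4t(4\tau^2+2\delta)\le24t\delta\le24c_1\tau\le\tau .$$

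Thus a soft user with $x'_k=1$ has negative margin whenever $\tilde z_k,z'_k\le-7$. There are at least $\Lambda K/8$ such soft users. Except with probability $e^{-c\Lambda K}$, at least $2c'\Lambda K$ of them have $\tilde z_k,z''_k\le-8$, and $\|z'-z''\|^2\le c'\Lambda K$. This leaves at least $c'\Lambda K>\delta K$ errors, and proves (10).

Fix a sequence $s$ as in the definition of stability. Call a $\delta$-codeword $x$ of $S$ *fragile* if
$$\sum_{(j,x'):\ (js,x')\text{ forbidden}}\Pr(x'\text{ is a }\delta\text{-codeword of }S^{js}\mid S)\le e^{-\gamma K}.$$
The sum has at most $Ke^{KH_b(\delta)}$ terms. Take $\gamma$ to be a sufficiently small absolute multiple of $\Lambda$. By (9), (10) and Markov's inequality, the expected number of non-fragile $\delta$-codewords is at most $e^{K(C_\infty-2\gamma)}$. W.h.p. there are at most $e^{K(C_\infty-\gamma)}$ of them.

### C. Stable encoders avoid fragile words

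Consider a stable encoder that outputs a $\delta$-codeword w.h.p. Suppose that, along a subsequence, its output is fragile with probability at least $p>0$.

Let $\Pi$ be the joint law of $(S,X)$ and $(S^s,X')$, symmetrized under exchange. Call a pair *good* if both words are $\delta$-codewords of their matrices and $d(X,X')\le\delta K/2$. Then $\Pi(\text{good})\to1$. Let $\tilde\Pi$ be $\Pi$ conditioned on being good. Write $\pi,\tilde\pi$ for the marginals of these two symmetric laws, and $b(S,X)=\Pi(\text{good}\mid S,X)$.

Let $n=O(1/s)=o(K)$ be the first integer for which the value of $\bar\rho$ at time $ns$ reaches $\tau$. Compare two Markov chains of length $n$.

1. The first starts from $\pi(\,\cdot\mid\text{fragile})$ and moves according to $\Pi$. Given its initial state $(S,X)$, its $j$th matrix has the law of $S^{js}$. By fragility, it visits a $\delta$-codeword at a forbidden pair with probability at most $e^{-\gamma K}$.
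2. The second starts from $\tilde\pi(\,\cdot\mid\text{fragile})$ and moves according to $\tilde\Pi$. It makes such a visit with certainty. Either its distance from the initial word enters $[\delta K/2,\delta K]$, or that distance is still smaller at step $n$.

The relative entropy of the second chain with respect to the first is therefore at least $\gamma K$.

On the other hand, $\tilde\pi$ is stationary for $\tilde\Pi$, so every marginal of the second chain is at most $(2/p)\tilde\pi$. Each step contributes at most
$$\frac2p\,\mathbb E_{\tilde\pi}\log\frac1b=\frac2p\cdot\frac{\mathbb E_\pi[b\log(1/b)]}{\Pi(\text{good})}\le\frac2p$$
to the relative entropy, and the initial law contributes $O(1)$. The total is $o(K)$, a contradiction.

The output thus lies w.h.p. in a set of size $e^{K(C_\infty-\gamma)}$ determined by $S$. We have reached the main result.

**Theorem 2.** *For Gaussian chips and every $\beta>0$, there is $\delta(\beta)>0$ such that every stable encoder that outputs a $\delta$-codeword w.h.p. has rate at most*
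$$C_\infty(\beta)-\frac{c\,\vartheta^2}{\log(e/\vartheta)},$$
*where $\vartheta=\vartheta(\beta)>0$ is given by (8) and $c>0$ is absolute.*

## V. An Encoder for Light Load

Put
$$\varepsilon=1-\Phi(\beta^{-1/2}),\qquad\eta=\varepsilon\beta^{-a},\qquad\lambda_0=(\eta^2/\varepsilon)^2,\qquad\kappa=A\sqrt{\lambda_0}.$$
Here $a$ and $A$ are large absolute constants, and $\beta$ is then taken small. The notation $\tilde O$ hides a power of $1/\beta$ whose exponent does not depend on $a$. Let $T$ be a sufficiently large integer depending on $\beta$.

### A. Construction

Give each user an independent uniform label in $\{1,\dots,T\}$. The users with label $i$ receive their bits in round $i$. After $i$ rounds, let $\lambda=1-i/T$, let $U$ be the set of undecided users, and put $x_k=0$ on $U$. Define $I=Jx$ and
$$p_\lambda(v)=\Phi\Big(\frac{1-\kappa+v}{\sqrt{\beta\lambda}}\Big)+\varepsilon^2,$$
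$$V=\sum_{k\notin U}\log p_\lambda(x_kI_k)+\sum_{k\in U}\log\frac{p_\lambda(I_k)+p_\lambda(-I_k)}2 .$$
The function $p_\lambda$ estimates a user's chance of ending with margin at least $\kappa$. It satisfies $\partial_\lambda p_\lambda=\frac\beta2p_\lambda''$. Set
$$g=\nabla_IV,\qquad\theta=Jg,\qquad b_k=\frac{p_\lambda(I_k)-p_\lambda(-I_k)}{p_\lambda(I_k)+p_\lambda(-I_k)}\quad(k\in U).$$
In the next round, draw the selected bits independently with probabilities
$$\Pr(x_k=\pm1)=\frac{(1\pm b_k)e^{\pm\theta_k}}{2Z_k},\qquad Z_k=\cosh\theta_k+b_k\sinh\theta_k .$$
Stop once $\lambda\in[\lambda_0,2\lambda_0]$. Set the remaining bits to $+1$, and apply the repair with threshold $\kappa/4$.

### B. The likelihood ratio

Let $P_0$ be the law of the same experiment with fair bits, and let $V_0$ be the initial value of $V$. Define $L$ so that the encoder's history has density $e^{L+V-V_0}$ relative to $P_0$. We will prove that, w.h.p., $L\le\eta^2K$ throughout.

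W.h.p., $\|J\|=O(1)$ and $\max|J_{kj}|=o(1)$. Since the labels are independent of $S$, also
$$|U|=\lambda K+o(K),\qquad\sum_{j\in U}J_{kj}^2=\beta\lambda+o(1),$$
uniformly over users and rounds. Given the history, the coordinates of $\Delta x$ are independent. We have $\|\mathbb E\Delta I\|^2=O_\beta(K/T^2)$. Each centered coordinate of $\Delta I$ has variance $\beta/T+O_\beta(T^{-2})$ and fourth moment $O_\beta(T^{-2})$. It depends on that user's own selection only through $J_{kk}=o(1)$.

The summands of $V$ have bounded derivatives for $\lambda\ge\lambda_0$. Taylor's formula and the equation for $p_\lambda$ give
$$\mathbb E\Delta V=\mathbb E\sum_{k\text{ selected}}\big[\log(1+b_kx_k)+\theta_kx_k\big]-\frac{K\sigma^2}{2T}+O_\beta(KT^{-3/2}),$$
where $\sigma^2=\|g\|^2/N$. Hence
$$\mathbb E\Delta L=\frac1T\Big[\frac{K\sigma^2}2-\frac1\lambda\sum_{k\in U}\log Z_k\Big]+O_\beta(KT^{-3/2}). \tag{12}$$
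Changing user $j$'s draw changes $\Delta L$ by $O_\beta(1+|\theta_j|+|(Jg')_j|)$, where $g'$ is the new gradient. The squares of these bounds sum to $O_\beta(K)$. By the Efron–Stein inequality, $\Delta L=\mathbb E\Delta L+o(K)$ w.h.p.

In the first round the bracket in (12) is zero. For later rounds, call an event *negligible* if its mass under $e^{V-V_0}P_0$ is at most $e^{-2\eta^2K+o(K)}$. We consider only labelings with $|U|=\lambda K+o(K)$. By the definition of $L$, the encoder has probability $o(1)$ of meeting a negligible event while $L\le\eta^2K$. We show next that, outside a negligible event,
$$\sum_{k\in U}\log Z_k\ge\frac{\lambda K\sigma^2}2-\tilde O(\Theta)K,\qquad\Theta=\frac{\varepsilon\eta}{1-\lambda+\varepsilon}. \tag{13}$$

### C. The interference

Fix the partial word $x$, and put $w=\sqrt\lambda$, so that $\eta^2\le\varepsilon w$. By (2), with $\chi=\|u\|^2/(N\|x\|^2)$,
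$$I=(\chi-1)x+\sqrt{\chi\|x\|^2/N}\;z .$$
Since $V-V_0\le3\varepsilon K$, the event $|\chi-1|>\beta$ is negligible.

We may treat $z$ as having independent coordinates. Indeed, restore its missing Gaussian component and restrict that component to $[-1,1]$. This costs a constant factor in probability, and changes $V$ and the sums below by $o(K)$.

Given $\chi$, each factor of $e^V$ then has mean
$$\varepsilon^2+\Phi\Big(\frac{1-\kappa+(\chi-1)|x_k|}{\sqrt{\beta(\lambda+(1-\lambda)\chi)}}\Big)+o(1).$$
At $\chi=1$ this is $e^{V_0/K}+o(1)$, and its derivative in $\chi$ is $\tilde O(\varepsilon)$. The conditional mass is thus at most $\exp(\tilde O(\varepsilon)|\chi-1|K+o(K))$. Compare this with $\Pr(|\chi-1|>v)\le2e^{-Nv^2/8}$, valid for $v\le1$. For large $a$, the event $|\chi-1|>\eta$ is negligible, and on its complement the mass is at most $e^{\eta^2K}$.

We may therefore discard events of probability $e^{-3\eta^2K}$ under the normalized conditional law. Under that law the $z_k$ are independent, with densities at most $2\Phi'$. Moreover,
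$$\mathbb E|g_k|=\tilde O(\varepsilon),\qquad\sup|g_k|=\tilde O(1/w),\qquad\mathbb E|b_k|=\tilde O(\varepsilon).$$
In the two expectations the weight cancels the denominator, leaving a Gaussian density or tail at $(1+O(\kappa))/\sqrt\beta$. The supremum follows from $\Phi'/(\Phi+\varepsilon^2)=O(\sqrt{\log(1/\varepsilon)})$. Chernoff bounds now give, outside a negligible event,
$$\sum_k|g_k|=\tilde O(\varepsilon)K,\qquad\sum_{k\in U}|b_k|=\tilde O(\varepsilon w)K,$$
$$\sum_k\big(|z_k|-4/\sqrt\beta\big)_+=O(\eta^2)K,\qquad\|z_U\|^2=O(\lambda)K .$$
Put $\hat\varepsilon^2=\varepsilon^2/(1-\lambda+\varepsilon)$. It follows that
$$\sigma^2=\tilde O(\varepsilon/w),\qquad|\langle z,g\rangle|+|\langle z_U,b\rangle|=\tilde O(\varepsilon)K,\qquad\frac{\langle g,x\rangle^2}{\|x\|^2}=\tilde O(\hat\varepsilon^2)K. \tag{14}$$
For the last estimate, use the smaller of $\|g\|^2$ and $\|g\|_1^2/\|x\|^2$.

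### D. The steering terms

Now condition on $u$ and $z$. This fixes $V$, $g$ and $b$, and leaves $G$ in (2) Gaussian. Let $g_\perp$ be the projection of $g$ onto $x^\perp$, and define $\chi'$ by $\|Gg_\perp\|^2=\chi'N\|g_\perp\|^2$. We may assume $|\chi'-1|\le\eta$.

Conditioning on $Gg_\perp$ gives, on $U$,
$$\theta=\sigma'z'+f,\qquad\sigma'^2=\frac{\chi'\|g_\perp\|^2}N,\qquad f=\frac{\langle S^{\mathsf T}\hat u,g\rangle}N\,z_U+(\chi'-1)g_U .$$
Here $z'$ is standard Gaussian on $\{x,g\}^\perp$. As before, we may treat its coordinates as independent, because $\log Z_k$ is 1-Lipschitz in $\theta_k$.

By (2) and (14), the coefficient of $z_U$ is $\tilde O(\hat\varepsilon)$. Hence
$$\|f\|^2+|\langle b,f\rangle|+\lambda K|\sigma^2-\sigma'^2|=\tilde O(\Theta)K. \tag{15}$$
Also $\sigma'|\langle b,z'_U\rangle|\le3\sigma'\|b\|\eta\sqrt K=\tilde O(\varepsilon\eta)K$ outside a negligible event.

Write $\log Z_k=b_k\theta_k+r_k(\theta_k)$. Then $r_k(0)=r_k'(0)=0$ and $r_k''(v)=1-\tanh^2(v+\operatorname{artanh}b_k)$, so
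$$0\le r_k(v)\le v^2/2,\qquad r_k(v)\ge(1-2b_k^2)v^2/2-v^4/6 .$$
For users with $|f_k|>\sigma'$, use $r_k\ge0$. Relative to a contribution of $\sigma'^2/2$ each, this loses at most $\|f\|^2$ in total. For the other users,
$$\mathbb Er_k\ge\sigma'^2/2-O(b_k^2\sigma'^2+\sigma'^4),\qquad\mathbb Er_k^2=O(\sigma'^4).$$
These error terms sum to $\tilde O(\varepsilon^2)K$.

A sum of independent nonnegative variables $r_k$ falls $v$ below its mean with probability at most $\exp(-v^2/(2\sum\mathbb Er_k^2))$. Outside a negligible event the shortfall is therefore
$$O(\sigma'^2w\eta K)=\tilde O(\varepsilon\eta)K .$$
Together with (15), this proves (13).

### E. Rate and stability

Insert (13) into (12) and sum over the rounds. As long as $L\le\eta^2K$ has held in the preceding rounds, w.h.p.,
$$L\le\tilde O(\varepsilon\eta)K\cdot\frac1T\sum_\lambda\frac1{\lambda(1-\lambda+\varepsilon)}+O_\beta(KT^{-1/2}).$$
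The normalized sum is $O(\log(1/\varepsilon))=O(1/\beta)$. For large $a$ and $T$, the right side is at most $\eta^2K/2$. This closes the induction.

In the last state, a decided user with margin below $2\kappa/3$ has weight at most $2\varepsilon^2$. The Chernoff bound of Section V-C shows that w.h.p. only $O(\eta^2)K$ decided users have margin below $\kappa/2$. By $(\star)$, after the remaining bits are filled in, at most $5\lambda_0K$ margins are below $\kappa/4$. Since $\beta\log(1/\lambda_0)=O(1)$, condition (1) holds for large $A$. The repair therefore returns a codeword after at most $10\lambda_0K$ flips.

On this successful event,
$$L+V-V_0\le\big(\varepsilon+\tilde O(\varepsilon\kappa)\big)K .$$
At least $(1-3\lambda_0)K$ bits were drawn, and each output arises from at most $e^{KH_b(10\lambda_0)}$ unrepaired words. Given $S$, the probability of succeeding with any particular output is thus at most $e^{-KR}$, where
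$$R=\log2-\varepsilon-\beta^{-A'}\varepsilon^2$$
and $A'$ is absolute. The rate is at least $R$. Taking $t=\sqrt\alpha$ in the definition of $C_0$ gives $C_\infty\le\log2-\varepsilon$.

For stability, run the encoder on $S$ and $S^s$ with the same labels, uniform random numbers and repair thresholds. The two matrices $J$ differ by $o(1)$ in norm. The sampling probabilities are Lipschitz functions of $(I_k,\theta_k)$, so the runs differ in $o(K)$ bits after the fixed number of sampling rounds. Because the repair thresholds have bounded densities, the same holds after any fixed number $j$ of repair rounds. The later rounds flip $O(8^{-j}K)$ bits. Letting $j\to\infty$ proves stability.

**Theorem 3.** *There are absolute constants $\beta_0,A>0$ with the following property. For Gaussian chips and $\beta\le\beta_0$, the encoder above is stable, outputs a codeword w.h.p., and has rate at least*
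$$C_\infty(\beta)-\beta^{-A}e^{-1/\beta}.$$
*It uses $O_\beta(K^2\log K)$ arithmetic operations and scalar function evaluations.*

To carry $e^{KR'}$ messages with $R'<R$, assign them pairwise independent random seeds. Two messages succeed with the same output with probability at most $e^{-KR}$. All but a vanishing fraction of the messages therefore receive distinct codewords.

## VI. Results

Let $C_{\rm st}(\beta)$ be the supremum of the rates of stable encoders whose fraction of wrongly detected users tends to zero. For Gaussian chips, Theorems 1 and 2 give
$$C_{\rm st}(\beta)<C_\infty(\beta)\qquad\text{for every }\beta>0,$$
where $C_\infty$ is the typical growth rate of the number of codewords.

At light load, $\sqrt\alpha-1\le t\le\sqrt\alpha$, so $\vartheta^2\ge ce^{-1/\beta}$. Theorems 2 and 3 then yield, for small $\beta$,
$$c\,\beta\,e^{-1/\beta}\ \le\ C_\infty(\beta)-C_{\rm st}(\beta)\ \le\ \beta^{-A}e^{-1/\beta}.$$
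Section V also shows that $\log2-C_\infty=(1+o(1))\varepsilon$. Hence
$$C_\infty-C_{\rm st}=(\log2-C_\infty)^{2+o(1)}\qquad(\beta\to0).$$
The loss due to stable encoding is, to leading exponential order, the square of the loss due to the receivers.

At heavy load, $\vartheta^2\sim1/\beta$, and the gap is at least $c/(\beta\log\beta)$ nats per user.

## VII. Concluding Remarks

With Gaussian spreading, the capacity of [1] is carried by codewords that are isolated and that disappear when the signatures move. Stable encoders cannot use them. For this class, the encoding question of [1] therefore has a negative answer at every load. At light load, an efficient encoder comes as close to capacity as the class allows, up to a polynomial factor in the gap.

The converse does not exclude unstable polynomial-time encoders. The extension to binary chips, and the exact value of $C_{\rm st}$ at a fixed load, remain open.
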